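\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Mean Testing under Truncation via First Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a distribution on $\R^d$ that is observed only on an unknown set of probability at least $1-\eps$. Wang, Oliveira and Gouleakis showed that a zero mean can be told from a mean of norm at least $\alpha$ with
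\[
n=\mathcal{O}\!\left(1+\frac{\|\Sigma_P\|\sqrt d}{(\alpha-4\nu_{P,p}\eps^{1-1/p})^2}\right)
\]
samples whenever $\alpha>4\nu_{P,p}\eps^{1-1/p}$, where $\nu_{P,p}$ is the directional $p$-th moment. We give a simpler proof, for the same test and the same range of parameters, that never computes the variance of the test statistic. The error of the statistic is an average of sums of two terms, each the error of a one-dimensional sample mean. A single use of Markov's inequality then covers both hypotheses. The argument also applies when $P$ has infinite variance. For their second result, on median-regular distributions, we obtain the same error bound with a discretized estimator and no VC theory.
\end{abstract}

\section{Introduction}

Testing whether a mean in $\R^d$ vanishes takes about $\sqrt d$ samples, far fewer than the $d$ needed to estimate it \citep{baraud,ingster}. This saving survives a small amount of \emph{truncation}, in which samples outside an unknown set are never seen. \citet{cgwy} showed this for Gaussians, and \citet{wog} extended it to distributions with a few finite moments.

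Both proofs compute a variance bound for a quadratic statistic and then treat the null and the alternative separately. Yet the theorem of \citet{wog} involves $P$ only through its one-dimensional projections. This suggests a question: \emph{does the $\sqrt d$ rate already follow from the error bound for a one-dimensional sample mean?}

We show that it does. The problem is to test
\begin{equation}\label{eq:problem}
H_0:\mu_P=0\qquad\text{versus}\qquad H_1:\|\mu_P\|\ge\alpha
\end{equation}
from i.i.d.\ samples of $P(\cdot\mid S)$, where all that is known about $S$ is that $P(S)\ge1-\eps$. Write $\gamma=2\nu_{P,p}\eps^{1-1/p}$. The main result of \citet{wog} is the following.

\paragraph{Informal Theorem (Finite Moments).}
\textit{For every $\alpha>2\gamma$, problem \eqref{eq:problem} can be solved with $\mathcal{O}(1+\|\Sigma_P\|\sqrt d/(\alpha-2\gamma)^2)$ samples. If $\alpha$ is below a constant multiple of $\gamma$, no number of samples suffices (see Theorems~\ref{thm:const}, \ref{thm:main} and~\ref{thm:imp} in Section~\ref{sec:moment}).}
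\medskip

Our proof rests on one identity. If $A$ and $B$ are the averages of two halves of the sample, and $m$ is their expectation, then
\begin{equation}\label{eq:identity}
\ip AB-\|m\|^2=\ip{A}{B-m}+\ip{m}{A-m}.
\end{equation}
Each term on the right is the error of a sample mean along a vector \emph{independent of that sample mean}. If $\sigma$ bounds this error along unit vectors, the two terms have size $\sigma\|A\|$ and $\sigma\|m\|$. The dimension enters only through $\E\|A\|\le\|m\|+\sigma\sqrt d$. This replaces the variance analysis. Table~\ref{tab:comparison} shows which steps of the original proof change and which are kept.

\begin{table}[t]
\centering
\caption{The two proofs of the finite-moment testing theorem.}
\label{tab:comparison}
\smallskip\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lp{0.38\textwidth}p{0.33\textwidth}}
\toprule
Step & \citet{wog} & This paper\\
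\midrule
Mean shift & H\"older's inequality & unchanged\\
Covariance & independent copy, semidefinite order & the bound $P(\cdot\mid S)\le2P$\\
Fluctuations & Efron--Stein inequality, conditional variances, trace bounds & identity \eqref{eq:identity} and the triangle inequality\\
Decision & Chebyshev's inequality, then a completed square under each hypothesis & one Markov inequality for both hypotheses\\
Confidence & majority vote & unchanged\\
\bottomrule
\end{tabular}
\end{table}

\citet{wog} also show that a condition on directional medians lowers the bias to $\mathcal{O}(\eps)$. Their proof uses the sharp uniform convergence bound for halfspaces. If the estimator looks at finitely many directions, a union bound is enough.

\paragraph{Informal Theorem (Median Regularity).}
\textit{Under Assumption~\ref{ass:median}, the sample medians along at most $5^d$ fixed directions determine $\mu_P$ up to error $\mathcal{O}(\eps+\sqrt{d/n})$ (see Theorem~\ref{thm:median} in Section~\ref{sec:median}).}

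\section{Related Work}

The results reproved here are due to \citet{wog}, and theirs is the only earlier proof we know. We keep their bound on the mean shift, their majority vote and their two-point example. Our contribution is the first-moment analysis of the test. We have not seen this analysis elsewhere, but its ingredients are standard and are credited below.

\paragraph{Quadratic statistics for mean testing.}
The $U$-statistic used here is classical in high dimensions; see \citet{chenqin}. \citet{dkp} gave a one-page analysis of the split statistic $\ip AB$ for Gaussian data. They use its variance under the null and the Carbery--Wright inequality under the alternative, and the latter needs log-concavity. \citet[Lemma~3.2]{cgwy} bound the variance of $\ip AB$ for truncated Gaussians, and test when $\alpha$ exceeds a constant multiple of the bias. Neither result covers heavy tails or tracks the gap $\alpha-2\gamma$.

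\paragraph{Tolerant testing.}
Once the bias is bounded, the task is to separate $\|m\|\le\gamma$ from $\|m\|\ge\alpha-\gamma$. \citet{bf} reduce such problems to a deviation bound of the form $q_1\|m\|+q_2$, which they prove with exponential tails for Gaussian and bounded data. Lemma~\ref{lem:first} is a bound of that form in expectation.

\paragraph{Sample splitting.}
Conditioning on half of the data to make a quadratic statistic linear is the idea behind decoupling \citep{decoupling} and the cross $U$-statistics of \citet{kr}. The device of writing a $U$-statistic as an average of simpler statistics and applying convexity goes back to \citet{hoeffding}.

\paragraph{Heavy tails and nets of directions.}
\citet{lcwy} study testing with fewer than two moments in a change-point model without truncation. Running a univariate estimator along a $1/2$-net of the sphere is a known construction; see \citet[Section~2]{jlo}, \citet{pbr} and \citet[Section~1.5]{dk}. Section~\ref{sec:median} applies it to truncated data.

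\section{Notations and Preliminaries}\label{sec:prelims}

\paragraph{Notations.}
A distribution $Q$ on $\R^d$ has mean $\mu_Q$ and covariance $\Sigma_Q$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, so $\|\Sigma_Q\|$ is the largest variance of $\ip vX$ over unit vectors $v$. Logarithms are natural.

\paragraph{The Truncation Model.}
Throughout, $\eps\in[0,1/2]$, the set $S\subseteq\R^d$ is measurable with $P(S)\ge1-\eps$, and $X_1,\dots,X_n$ are i.i.d.\ from $P_S:=P(\cdot\mid S)$. In particular, $P_S\le2P$ as measures.

\begin{definition}[Directional $p$-th Moment]
For $p\ge1$, let
\[
\nu_{P,p}:=\sup_{\|v\|=1}\bigl(\E_P|\ip v{X-\mu_P}|^p\bigr)^{1/p}
\qquad\text{and}\qquad
\gamma:=2\nu_{P,p}\,\eps^{1-1/p}.
\]
\end{definition}

\paragraph{The Effect of Truncation.}
The finite-moment upper bound uses two facts about $P_S$. Both are proved in Appendix~\ref{app:prelims}.

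\begin{lemma}[Parameters after Truncation]\label{lem:trunc}
We have $\|\mu_{P_S}-\mu_P\|\le\gamma$. If $P$ has finite covariance, then also $\|\Sigma_{P_S}\|\le2\|\Sigma_P\|$.
\end{lemma}

\section{Finite-Moment Testing via First Moments}\label{sec:moment}

This section states the main theorem and the one estimate behind it.

\subsection{The Effective Signal and the Test}

Assume $\alpha>2\gamma$, and set
\[
a:=\|\mu_{P_S}\|,\qquad t:=\alpha/2,\qquad \Delta:=t-\gamma\in(0,t].
\]
By Lemma~\ref{lem:trunc},
\begin{equation}\label{eq:gap}
a\le t-\Delta\quad\text{under }H_0,\qquad a\ge t+\Delta\quad\text{under }H_1.
\end{equation}
The test of \citet{wog} compares an estimate of $a^2$ with $t^2$:
\[
F:=\binom n2^{-1}\sum_{i<j}\ip{X_i}{X_j},\qquad T:=\mathbf 1\{F>\alpha^2/4\}.
\]

\subsection{First-Moment Control}

Identity \eqref{eq:identity} bounds the expected error of $\ip AB$. The same bound holds for $F$, which is the average of $\ip AB$ over all ways of splitting the sample.

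\begin{lemma}[First-Moment Bound]\label{lem:first}
Let $n\ge2$ and $\sigma^2:=\|\Sigma_{P_S}\|/\lfloor n/2\rfloor$. Then
\[
\E|F-a^2|\le2\sigma a+\sigma^2\sqrt d .
\]
\end{lemma}

\subsection{Achievable Testing Rates}

\begin{theorem}[Constant Error Probability]\label{thm:const}
Let $P$ have finite covariance, let $p\ge1$, and suppose that $\alpha>2\gamma$ and
\[
n\ge\max\left\{2,\ 864\,\frac{\|\Sigma_P\|\sqrt d}{(\alpha-2\gamma)^2}\right\}.
\]
Then $T$ errs with probability at most $1/3$ under each of $H_0$ and $H_1$.
\end{theorem}

A wrong answer requires $F$ to miss $a^2$ by at least $|a-t|(a+t)$. The bound of Lemma~\ref{lem:first} is at most a small multiple of $\Delta(a+t)$. The unknown factor $a+t$ therefore cancels in Markov's inequality, whichever hypothesis holds. A majority vote then gives the main theorem.

\begin{theorem}[Mean Testing under Truncation]\label{thm:main}
Let $P$ have finite covariance, let $p\ge1$ and $\delta\in(0,1/3)$, and suppose that $\alpha>2\gamma$ and
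\[
n\ge17000\,\max\left\{2,\ \frac{\|\Sigma_P\|\sqrt d}{(\alpha-2\gamma)^2}\right\}\log(1/\delta).
\]
Then a test depending only on $n$, $\alpha$ and $\delta$ errs with probability at most $\delta$ under each of $H_0$ and $H_1$.
\end{theorem}

Appendix~\ref{app:moment} proves Lemma~\ref{lem:first} and both theorems.

\paragraph{Discussion of the Rate.}
These are the two theorems of \citet[Section~4.4]{wog}, with explicit and unoptimized values for their universal constants.\footnote{The symbol $\max$ is missing in front of the braces in their statement of the second theorem.} The factor $\sqrt d$ is needed even for Gaussians without truncation \citep{baraud,ingster}.

\subsection{Information-Theoretic Impossibility}

For completeness we include the converse. The example is that of \citet{wog}, scaled to have a prescribed moment.

\begin{theorem}[Impossibility below the Floor]\label{thm:imp}
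Let $p\ge2$, $\nu>0$ and $0<\alpha\le\nu\eps^{1-1/p}$. There are $P$ and $S$ with $\nu_{P,p}=\nu$, $\|\mu_P\|\ge\alpha$ and $P(S)=1-\eps$ such that $P_0:=P_S$ has mean zero. For every $n$ and every test, the error probabilities under the alternative $(P,S)$ and the null $(P_0,\R^d)$ sum to one.
\end{theorem}

\begin{proof}
Let $\xi$ be Bernoulli with mean $\eps$, and let $b:=(\E|\xi-\eps|^p)^{1/p}$. Then $0<b^p\le\Var\xi\le\eps$. The law $P$ of $(\nu/b)\,\xi e_1$ has $\nu_{P,p}=\nu$ and $\|\mu_P\|=\nu\eps/b\ge\alpha$. For $S=\{0\}$, the law $P_S$ is the point mass at the origin. The samples have the same distribution in the two instances.
\end{proof}

\subsection{Discussion: The Role of the Variance}

The variance bound of \citet{wog} involves $\operatorname{tr}(\Sigma_{P_S}^2)$, so it can be sharper than Lemma~\ref{lem:first} for anisotropic data. Their theorem does not use this extra precision. The variance approach also requires finite second moments. Our argument needs only two first-moment bounds on a sample mean, so it applies even when $F$ has infinite variance.

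\begin{proposition}[Infinite Variance]\label{prop:heavy}
Let $1<p\le2$, $\alpha>2\gamma$ and $n\ge2$, with no assumption on the covariance. The conclusion of Theorem~\ref{thm:const} holds if
\[
\lfloor n/2\rfloor\ge\left(\frac{72\,d^{1/4}\,\nu_{P,p}}{\alpha-2\gamma}\right)^{p/(p-1)}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:heavy}. We do not claim that this rate is optimal for $p<2$.

\section{Median Regularity via Finitely Many Directions}\label{sec:median}

This section is independent of Section~\ref{sec:moment}. It treats the second upper bound of \citet{wog}, under their assumption.

\subsection{Directional Median Regularity}

\begin{assumption}\label{ass:median}
There are $c,r>0$ such that, for every unit vector $v$, the projection $Z_v:=\ip v{X-\mu_P}$ of $X\sim P$ has median zero and a density that is at least $c$ on $[-r,r]$.
\end{assumption}

\begin{lemma}[Median Stability]\label{lem:median}
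Under Assumption~\ref{ass:median}, let $\eta>0$ satisfy $\tau:=(\eps/2+\eta)/c\le r$. Then $P_S(Z_v>\tau)\le1/2-\eta$ for every unit vector $v$.
\end{lemma}

The bias term $\eps/(2c)$ is half of the one in \citet{wog}. This makes up for the factor of two lost in passing to a net.

\subsection{Robust Estimation and Testing}

Let $N$ be a maximal set of unit vectors with pairwise distances greater than $1/2$. Let $\hat m_v$ be a median of $\ip v{X_1},\dots,\ip v{X_n}$, and choose
\[
\hat\mu\in\argmin_{u\in\R^d}\ \max_{v\in N}|\ip vu-\hat m_v|.
\]

\begin{theorem}[Recovery under Median Regularity]\label{thm:median}
Let $P$ satisfy Assumption~\ref{ass:median}, let $\delta\in(0,1)$, and put $\eta:=\sqrt{\log(2\cdot5^d/\delta)/(2n)}$. If $\eps/2+\eta\le cr$, then with probability at least $1-\delta$,
\[
\|\hat\mu-\mu_P\|\le\frac2c\,(\eps+2\eta).
\]
If also $\eps+2\eta<c\alpha/4$, the test $\mathbf 1\{\|\hat\mu\|>\alpha/2\}$ errs with probability at most $\delta$ under each hypothesis.
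\end{theorem}

The proofs are in Appendix~\ref{app:median}. Since $4\eta^2\le5(d+\log(1/\delta))/n$, this gives the error bound of \citet[Section~5.3]{wog} under their condition on $n$. Their estimator takes the maximum over the whole sphere, and we do not reprove the bound for that estimator. Nor do we revisit the $\Omega(d)$ lower bound that they quote from \citet{cgwy}.

\section{Conclusion and Open Directions}

The finite-moment testing theorem follows from a bias bound, two uses of the error bound for a one-dimensional sample mean, and Markov's inequality. In this proof the factor $\sqrt d$ is the length of the noise vector in one half of the sample.

We leave open the optimal sample complexity under truncation for $1<p<2$. We also leave open the best dependence on $\delta$, since the majority vote multiplies the whole sample size by $\log(1/\delta)$.

\appendix

\section{Deferred Proof in Section~\ref{sec:prelims}}\label{app:prelims}

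\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Let $Z:=\ip v{X-\mu_P}$ for a unit vector $v$. Since $P(S)\ge1/2$ and $\E_PZ=0$, H\"older's inequality gives
\[
|\E_{P_S}Z|\le2\,|\E_P[Z\mathbf 1_S]|=2\,|\E_P[Z\mathbf 1_{S^c}]|\le2\nu_{P,p}\,\eps^{1-1/p}.
\]
Also, $\Var_{P_S}Z\le\E_{P_S}Z^2\le2\E_PZ^2\le2\|\Sigma_P\|$. Take suprema over $v$.
\end{proof}

\section{Deferred Proofs in Section~\ref{sec:moment}}\label{app:moment}

\subsection{Proof of Lemma~\ref{lem:first}}\label{app:first}

Let $m:=\mu_{P_S}$, and let $A$ and $B$ be the averages of the samples in two disjoint index sets of size $k:=\lfloor n/2\rfloor$. For fixed $w\in\R^d$ we have $\E\ip w{A-m}^2\le\sigma^2\|w\|^2$. Summing over a basis gives $\E\|A-m\|^2\le\sigma^2d$. Hence
\begin{equation}\label{eq:linear}
\E|\ip w{A-m}|\le\sigma\|w\|,\qquad \E\|A-m\|\le\sigma\sqrt d,
\end{equation}
and likewise for $B$. As $B$ is independent of $A$, we may condition on $A$ and take $w=A$ in the bound for $B$. By \eqref{eq:identity},
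\begin{align*}
\E|\ip AB-a^2|&\le\E|\ip A{B-m}|+\E|\ip m{A-m}|\\
&\le\sigma\,\E\|A\|+\sigma a\ \le\ 2\sigma a+\sigma^2\sqrt d.
\end{align*}
Now $\ip AB$ is an average of products $\ip{X_i}{X_j}$ with $i\ne j$. Averaging it over all choices of the two index sets gives every pair the same weight, and so gives $F$. The triangle inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:const}}\label{app:const}

Put $s:=d^{1/4}\sigma$. By Lemma~\ref{lem:trunc} and $\lfloor n/2\rfloor\ge n/3$, we have $s^2\le6\|\Sigma_P\|\sqrt d/n\le(\alpha-2\gamma)^2/144$. That is, $s\le\Delta/6$.

Since $\sigma\le s\le t$, Lemma~\ref{lem:first} gives $\E|F-a^2|\le2sa+s^2\le2s(a+t)$. If $T$ errs, then by \eqref{eq:gap} the threshold $t^2$ lies between $F$ and $a^2$, so
\[
|F-a^2|\ge|t^2-a^2|\ge\Delta(a+t).
\]
By Markov's inequality,
\[
\P(T\text{ errs})\le\frac{2s(a+t)}{\Delta(a+t)}=\frac{2s}{\Delta}\le\frac13,
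\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $M$ be the maximum in the statement, and let $L:=\lceil18\log(1/\delta)\rceil\le19\log(1/\delta)$. Run $T$ on $L$ disjoint blocks of size $\lfloor n/L\rfloor\ge894M-1\ge864M$. Return the majority answer, breaking ties arbitrarily. The blocks are independent, and by Theorem~\ref{thm:const} each errs with probability at most $1/3$. The number $W$ of wrong answers therefore satisfies
\[
\P(W\ge L/2)\le2^{-L/2}\,\E\,2^W\le2^{-L/2}(4/3)^L=(8/9)^{L/2}\le e^{-L/18}\le\delta.
\]
This completes the proof of the main theorem. \qed

\subsection{Proof of Proposition~\ref{prop:heavy}}\label{app:heavy}

Appendices~\ref{app:first} and~\ref{app:const} use the covariance only to find a number $\sigma$ that satisfies \eqref{eq:linear} and $d^{1/4}\sigma\le\Delta/6$. Take instead $\sigma:=6\nu_{P,p}k^{1/p-1}$, with $k=\lfloor n/2\rfloor$. The second requirement is then the assumption on $n$.

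To check \eqref{eq:linear}, let $A$ be the average of $X_1,\dots,X_k$. Fix a unit vector $v$, put $Z_i:=\ip v{X_i-\mu_P}$, and let $\zeta_i$ be independent uniform signs. Symmetrization, Jensen's inequality and $p\le2$ give
\[
\E|\ip v{A-m}|\le\frac2k\,\E\Bigl|\sum_{i=1}^k\zeta_iZ_i\Bigr|
\le\frac2k\,\E\Bigl(\sum_{i=1}^kZ_i^2\Bigr)^{1/2}
\le\frac2k\Bigl(\sum_{i=1}^k\E|Z_i|^p\Bigr)^{1/p}\le\frac23\,\sigma.
\]
The last step uses $\E|Z_i|^p\le2\nu_{P,p}^p$, which follows from $P_S\le2P$. For an independent standard Gaussian vector $g$,
\[
\E\|A-m\|=\sqrt{\pi/2}\;\E|\ip g{A-m}|\le\sqrt{\pi/2}\cdot\tfrac23\,\sigma\,\E\|g\|\le\sigma\sqrt d.
\]
Both parts of \eqref{eq:linear} hold. \qed

\section{Proofs for Section~\ref{sec:median}}\label{app:median}

\subsection{Proof of Lemma~\ref{lem:median}}

Assumption~\ref{ass:median} gives $P(Z_v>\tau)\le1/2-c\tau=(1-\eps)/2-\eta$. Hence
$P_S(Z_v>\tau)\le P(Z_v>\tau)/(1-\eps)\le1/2-\eta$. \qed

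\subsection{Proof of Theorem~\ref{thm:median}}

The balls of radius $1/4$ around the points of $N$ are disjoint and lie in a ball of radius $5/4$, so $|N|\le5^d$. By maximality, every unit vector is within distance $1/2$ of $N$. Thus $\|x\|\le2\max_{v\in N}\ip vx$ for all $x\in\R^d$. In particular, the objective defining $\hat\mu$ is coercive and has a minimizer.

We use the inequality of \citet{hoeffding} in this form: if $n$ independent events each have probability at most $1/2-\eta$, then at least $n/2$ of them occur with probability at most $e^{-2n\eta^2}$.

Let $\tau:=(\eps/2+\eta)/c$. If $|\hat m_v-\ip v{\mu_P}|>\tau$, then for $w=v$ or $w=-v$, at least $n/2$ samples satisfy $\ip w{X_i-\mu_P}>\tau$. By Lemma~\ref{lem:median} and a union bound, the probability that this happens for some $v\in N$ is at most $2\cdot5^de^{-2n\eta^2}=\delta$.

Outside that event the objective is at most $\tau$ at $\mu_P$, and hence at $\hat\mu$. Therefore
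\[
\|\hat\mu-\mu_P\|\le2\max_{v\in N}\ip v{\hat\mu-\mu_P}\le4\tau=\frac2c\,(\eps+2\eta).
\]
If this bound is less than $\alpha/2$, the test is correct under both hypotheses. \qed

\end{document}
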